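# The Sign of Curvature Matters: Capacity of Linear Classifiers in Product Space Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single space form of dimension $d$, linear classifiers shatter $d+1$ points whatever the curvature. We ask what a curved space contributes when it is one factor of a product, and whether the sign of its curvature then matters. First, we determine the capacity of every product space form at polynomial margins, up to an additive $O(d\log\log d)$. A hyperbolic factor of dimension $n$ contributes $n\log_2(d/n)$, a spherical factor contributes $\log_2 d$ regardless of its dimension, and a Euclidean factor contributes only to the error term. Second, we show that one curved plane doubles the capacity of a Euclidean space. Both $\mathbb E^m\times\mathbb H^2$ and $\mathbb E^m\times\mathbb S^2$ have Vapnik–Chervonenkis (VC) dimension at least $2m-4$, and the constant $2$ cannot be improved with subexponentially many bits of precision.

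## 1. Introduction

Products of Euclidean, spherical and hyperbolic spaces are used to embed data with both cyclic and hierarchical structure (Gu et al., 2019). Tabaghi et al. (2021) defined linear classifiers on such a product by adding up signed distances to hyperplanes, one in each factor. They proved that the VC dimension is $d+1$ in each of the three space forms, and gave $d+1$ as a lower bound for products of dimension $d$.

These results do not distinguish the three geometries. Metric balls behave similarly: their VC dimension is $d+1$ or $d+2$ in every space form (Bhusal et al., 2026). Anyone choosing an embedding space therefore faces a basic question. *How much expressive power does a curved factor add to a product, and is a sphere worth as much as a hyperbolic space of the same dimension?*

We answer with two theorems. Theorem 1 expresses the capacity through the signature. For a product of hyperbolic spaces, the main term is the dimension times the Shannon entropy of the signature. For fixed $n$, $K\to\infty$ and polynomial margins, it gives the following comparison of spaces with equally many parameters.

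| Space | $(\mathbb E^n)^K$ | $(\mathbb S^n)^K$ | $(\mathbb H^n)^K$ |
|---|---|---|---|
| Capacity | $nK+1$ | $(1+o(1))\,K\log_2K$ | $(1+o(1))\,nK\log_2K$ |

Theorem 2 treats the opposite regime, in which almost all coordinates are Euclidean. There, two curved coordinates are worth as much as all the Euclidean ones together. Our lower bounds hold for the ordinary VC dimension. Our upper bounds depend on the margin and the size of the data, but only through a double logarithm.

Section 2 defines the classifiers and their capacity. Section 3 analyzes one spherical or hyperbolic factor, and Section 4 proves the two theorems. Three lemmas that do not involve curvature are proved in the Appendix.

## 2. Linear Classifiers and Their Capacity

We write $\log=\log_2$ and $[N]=\{1,\dots,N\}$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants. On $\mathbb R^{n+1}$, let $\|\cdot\|$ be the Euclidean norm and let $[\cdot,\cdot]$ be the Lorentzian product, negative in the first coordinate. The space $\mathbb S^n$ is the unit sphere, and $\mathbb H^n$ is the upper sheet of $[x,x]=-1$. The signed distance from $x$ to the hyperplane with parameter $w$ is

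$$
\sigma(w,x)=\begin{cases}\operatorname{asin}\langle w,x\rangle, & x\in\mathbb S^n,\ \langle w,w\rangle=1,\\ \operatorname{asinh}[w,x], & x\in\mathbb H^n,\ [w,w]=1.\end{cases}
$$

In both cases $\sigma(-w,x)=-\sigma(w,x)$.

Throughout, $\mathcal M=\mathbb E^m\times X_1\times\dots\times X_K$, where $m\ge0$, $K\ge1$, and $X_k$ is $\mathbb S^{n_k}$ or $\mathbb H^{n_k}$ with $n_k\ge2$. Let $s$ be the number of spherical factors, let $c=\sum_kn_k$, and assume $d=m+c\ge4$. A linear classifier in the sense of Tabaghi et al. (2021, Section 4) returns the sign of the score

$$
f_w(x)=\langle w_0,x_0\rangle+b+\sum_{k=1}^K\alpha_k\,\sigma(w_k,x_k),\qquad\|w_0\|=\alpha_0. \tag{1}
$$

The term in $w_0$ is absent if $m=0$. Rescaling $x_k$ and $w_k$ reduces their definition for arbitrary curvatures to (1).

We take all weights $\alpha_k$ equal to $1$. Our upper bounds are proved even for weights in $[0,2^B]$ that are chosen after seeing the labels, so both theorems also hold for that larger class.

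**Definition 1.** The *capacity at precision $B$*, denoted $\operatorname{cap}_B(\mathcal M)$, is the largest $N$ for which there are points $x^1,\dots,x^N\in\mathcal M$, with all components of norm at most $2^B$, such that every $y\in\{\pm1\}^N$ admits a score (1) with

$$y_if_w(x^i)\ge2^{-B}\quad\text{for all } i\in[N].$$

No bound is imposed on the bias or on the hyperbolic parameters. Clearly $\operatorname{VC}(\mathcal M)\ge\operatorname{cap}_B(\mathcal M)$. We always assume $B\ge9\log d$, and "polynomial margins" means $B=O(\log d)$.

## 3. Signed Distances in Space Forms

As a function of $w$, the spherical signed distance is singular only at the two points $\pm x$. For a distant point $x$, the hyperbolic signed distance changes abruptly across the whole hypersurface $[w,x]=0$. A set of $N$ data points therefore creates about $N$ regimes for a spherical parameter, and about $(N/n)^n$ regimes for a hyperbolic one. The next two definitions make this precise from above and from below.

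**Definition 2.** Let $x^1,\dots,x^N$ lie in $\mathbb S^n$ or $\mathbb H^n$, and let $L\ge2$ be an integer. An *$L$-atlas* is a finite family $\mathcal P$ of polynomial maps $\mathbb R^{n+1}\to\mathbb R^N$ of degree at most $L+1$ with the following property. For every parameter $w$ there are $P\in\mathcal P$, $w'\in\mathbb R^{n+1}$ and $\beta\in\mathbb R$ such that

$$|\sigma(w,x^i)-P_i(w')-\beta|\le2^{-L}\quad\text{for all }i\in[N].$$

**Definition 3.** Put $\delta=d^{-3}$. A *selector with $\nu$ channels* and *background* $g:[d]^2\to\mathbb R$ consists of parameters $w(t)$ for $t\in[d]^\nu$, a point $o$, and points $x(a,j,u)$ for $a\in[\nu]$, $j\in[d]$, $u\in\{-1,0,1\}$. All the points have norm at most $d^9$, and

$$
\big|\sigma(w(t),x(a,j,u))-g(j,t_a)-\delta u\,\mathbf 1[j=t_a]\big|\le\frac{\delta}{2d},\qquad|\sigma(w(t),o)|\le\frac{\delta}{2d}.
$$

Thus channel $a$ selects a location $t_a$ and reads the value $u$ only from points at that location.

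We need one Taylor estimate. At a real point $a$, put $\rho=1-|a|>0$ for $\operatorname{asin}$ and $\rho=\sqrt{1+a^2}$ for $\operatorname{asinh}$. Factor the derivative $(1\mp(a+h)^2)^{-1/2}$ into two binomial series in $h$. Their product is majorized coefficientwise by $\rho^{-1}(1-h/\rho)^{-1}$. The $j$th Taylor coefficient of either function is therefore at most $\rho^{-j}$ in absolute value for $j\ge1$, and

$$
\text{the Taylor polynomial of degree }L+1\text{ at }a\text{ has error at most }2^{-L-1}\text{ for }|h|\le\rho/2. \tag{2}
$$

Below, $d_0$ is a sufficiently large absolute constant.

### 3.1 Spherical Spaces

**Proposition 1.**

(a) Any $N$ points of $\mathbb S^n$ have an $L$-atlas of size at most $NL\,C^n$.

(b) If $d\ge d_0$, then $\mathbb S^n$ has a selector with one channel, whose background does not depend on $n$.

*Proof.* (a) Let $Y=\{\pm x^1,\dots,\pm x^N\}$ and $r(w)=\operatorname{dist}(w,Y)\le\pi/2$. The function $\sigma(w,x)=\pi/2-\operatorname{dist}(w,x)$ is $1$-Lipschitz in $w$. Hence $2N$ constant maps serve all $w$ with $r(w)\le2^{-L}$.

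Every other $w$ lies in one of the sets

$$A(y,\tau)=\{w:\ \tau<\operatorname{dist}(w,y)=r(w)\le2\tau\},\qquad y\in Y,\quad\tau\in\{2^{-L},2^{-L+1},\dots,1\}.$$

By volume comparison, each such set contains a $\tau/10$-net with at most $C^n$ points. Let $v$ be a net point and let $\operatorname{dist}(w,v)\le\tau/10$. Put $\varphi_i=\operatorname{dist}(v,\{\pm x^i\})\in(\tau,\pi/2]$. Then

$$1-|\langle v,x^i\rangle|=1-\cos\varphi_i\ge\frac{\varphi_i^2}{3},\qquad|\langle w-v,x^i\rangle|\le\frac{\tau}{10}\Big(\varphi_i+\frac{\tau}{10}\Big)\le\frac{\varphi_i^2}{6}.$$

So (2) applies at $a=\langle v,x^i\rangle$ for all $i$ at once, and one polynomial map per net point suffices.

(b) We work in a great sphere $\mathbb S^2$. With $\psi=(1-u)\delta\in[0,2\delta]$, set $o=(0,0,1)$ and

$$w(t)=\Big(\cos\frac td,\ \sin\frac td,\ 0\Big),\qquad x(1,j,u)=\Big(\cos\psi\cos\frac jd,\ \cos\psi\sin\frac jd,\ \sin\psi\Big).$$

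Then $\sigma(w(t),o)=0$ and $\langle w(t),x(1,j,u)\rangle=\cos\psi\cos\varphi$, where $\varphi=|j-t|/d$.

If $j=t$, the signed distance is exactly $\pi/2-\delta+\delta u$. If $j\ne t$, then $\operatorname{asin}'\le1/\sin\varphi\le2d$ on $[0,\cos\varphi]$, so the signed distance is $\pi/2-\varphi+O(d\delta^2)$. This error is $O(d^{-5})$, which is below $\delta/(2d)$ for $d\ge d_0$. Take $g(j,t)=\pi/2-|j-t|/d-\delta\mathbf 1[j=t]$. ∎

### 3.2 Hyperbolic Spaces

**Proposition 2.**

(a) Any $N\ge n$ points of $\mathbb H^n$ of norm at most $2^L$ have an $L$-atlas of size at most $(CNL/n)^n$.

(b) If $d\ge\max(d_0,n)$, then $\mathbb H^n$ has a selector with $n$ channels, whose background does not depend on $n$.

*Proof.* (a) Write $w=(\sinh T,\ e\cosh T)$ with $\|e\|=1$, and write a data point as $x=(x_*,x')\in\mathbb R\times\mathbb R^n$. The numbers $a_\pm=x_*\pm\langle e,x'\rangle$ lie in $[2^{-L-1},2^{L+1}]$, and

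$$2[w,x]=e^{-T}a_+-e^{T}a_-.$$

For $T\ge T_0=CL$ this gives $\sigma(w,x)=-T-\ln a_-+O(4^Le^{-2T_0})$. The case $T\le-T_0$ is symmetric. Truncating $T$ to $[-T_0,T_0]$ thus changes all $N$ signed distances by a common constant $\beta$, up to an error of $2^{-L-1}$. The truncated parameter $w'$ satisfies $|[w',x^i]|\le2^{CL}$.

Cut this range of values at the $O(L)$ breakpoints $0$ and $\pm\frac12(\frac32)^j$, $j\ge0$. On each resulting interval, (2) applies at the endpoint nearest to $0$. It therefore suffices to use one polynomial map for each sign condition that the $S=O(NL)$ functions $[w',x^i]-a$, with $a$ a breakpoint, realize on the quadric $[w',w']=1$.

Basu, Pollack and Roy (2005) showed that $S$ polynomials of degree at most $2$ realize at most $2\cdot3^n\sum_{j\le n}4^j\binom Sj$ sign conditions on an $n$-dimensional quadric in $\mathbb R^{n+1}$. As $S\ge n$, this is at most $(CNL/n)^n$.

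(b) Let $e_1,\dots,e_{n-1}$ be the standard basis of $\mathbb R^{n-1}$, and put $e_n=-e_1$. Let $T=d^2$ and $R=d^8$. Set $o=(1,0,\dots,0)$ and

$$x(a,j,u)=\big(\sqrt{1+R^2+z^2},\ Re_a,\ z\big),\qquad z=Tj+u\sinh\delta.$$

Given $t\in[d]^n$, put $v_*=T(t_1+t_n)/(2R)$, and define $v\in\mathbb R^{n-1}$ by $v_a=v_*-Tt_a/R$. All these numbers are at most $d^{-5}$ in absolute value, and

$$-v_*+\langle v,e_a\rangle=-Tt_a/R\quad\text{for every }a\in[n].$$

The vector $w(t)=\big(v_*,\ v,\ \sqrt{1+v_*^2-\|v\|^2}\big)$ satisfies $[w(t),w(t)]=1$, and its last coordinate is $1+O(d^{-9})$. Also $z=O(d^3)$ and $\sqrt{1+R^2+z^2}=R+O(d^{-2})$. Hence

$$[w(t),x(a,j,u)]=T(j-t_a)+u\sinh\delta+O(d^{-6}).$$

If $j=t_a$, the signed distance is $\delta u+O(d^{-6})$. Otherwise it is $\operatorname{asinh}(T(j-t_a))+O(\delta/T)$. Finally, $|\sigma(w(t),o)|\le v_*$. All errors are $O(d^{-5})$, so we may take $g(j,t)=\operatorname{asinh}(T(j-t))$. ∎

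## 4. Capacity of Linear Classifiers in Product Space Forms

### 4.1 A Counting Bound

Both upper bounds come from one inequality. It relies on a variant of Warren's bound in which the degree is charged only to the nonlinear variables (see Appendix A).

**Lemma 1.** Let $A\in\mathbb R^{N\times q}$, and let $P:\mathbb R^p\to\mathbb R^N$ be a polynomial map of degree at most $\Delta$, where $p,\Delta\ge1$. The image of $(v,\theta)\mapsto Av+P(\theta)$ meets at most $(2\Delta)^p\sum_{j\le p+q}\binom Nj$ open orthants.

Below, $\sum_{\mathbb H}$ denotes a sum over the hyperbolic factors.

**Proposition 3.** Suppose that $N\ge d$ points satisfy Definition 1, and put $D=m+1+2c$. Then

$$
N\le\log\sum_{j\le D}\binom Nj+\sum_{\mathbb H}n_k\log\frac N{n_k}+s\log N+Cc\log B. \tag{3}
$$

*Proof.* Let $L=\lceil2B+\log K\rceil+1=O(B)$. For each $k$, Proposition 1(a) or 2(a) gives an $L$-atlas $\mathcal P_k$ for the $k$th components of the points.

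Replace each signed distance in (1) by its approximation, and absorb the constants $\beta$ into the bias. Each score changes by at most $K2^B2^{-L}<2^{-B}$, so its sign is preserved. Hence every open orthant of $\mathbb R^N$ is met by one of the maps

$$\Big(\langle w_0,x^i_0\rangle+b+\sum_k\alpha_kP^k_i(w'_k)\Big)_{i\in[N]},\qquad P^k\in\mathcal P_k.$$

Each of these maps is linear in the $m+1$ variables $(w_0,b)$. It has degree $O(B)$ in the remaining $c+2K\le2c$ variables $(w'_k,\alpha_k)$. Lemma 1 gives

$$2^N\le(CB)^{2c}\sum_{j\le D}\binom Nj\prod_k|\mathcal P_k|.$$

Insert the sizes of the atlases and take logarithms. ∎

### 4.2 Products of Many Curved Factors

Define

$$\Lambda(\mathcal M)=\sum_{\mathbb H}n_k\log\frac d{n_k}+s\log d,$$

and note that $\Lambda(\mathcal M)\le d\log d$.

**Theorem 1.** For every product space form $\mathcal M$ as above and every $B\ge9\log d$,

$$\Lambda(\mathcal M)-Cd\log\log d\ \le\ \operatorname{cap}_B(\mathcal M)\ \le\ \Lambda(\mathcal M)+Cd\log B.$$

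The obstacle to the lower bound is that the background of a selector is much larger than its signal $\delta$. We overcome it by storing the labels in a *permutation* that assigns factors to locations. The total background is then the same for every labeling. The next lemma, proved in Appendix B, says that almost all of the $\log J!$ bits of a permutation can be used in this way.

**Lemma 2.** For every sufficiently large $J$ there are integers $h\le J$ and $\ell$ with $h\ell\ge J(\log J-C\log\log J)$, and a table $U:[J]\times[h]\to\{\pm1\}^\ell$, with the following property. For all $y_1,\dots,y_h\in\{\pm1\}^\ell$, some permutation $\pi$ of $[J]$ satisfies $U(\pi^{-1}(j),j)=y_j$ for all $j\in[h]$.

*Proof of Theorem 1.* **Upper bound.** Let $N=\lambda d$ points satisfy Definition 1. We may assume $\lambda>3$. Since $D\le3d$, the first term on the right of (3) is at most $3d\log(e\lambda/3)\le3d\log\lambda$. The next two terms total at most $\Lambda+d\log\lambda$. Therefore

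$$\lambda\le\Lambda/d+4\log\lambda+C\log B.$$

As $\Lambda/d\le B$, we get $\lambda=O(B)$. Substituting $\log\lambda=O(\log B)$ proves the bound.

**Lower bound.** The claim is vacuous for $d<d_0$ if $C$ is large. So let $d\ge d_0$, and equip each curved factor with its selector.

*One group.* Take $2J$ factors of the same curvature sign, each with at least $\nu$ channels. They share a background $g$. Index them by $(\epsilon,k)\in\{\pm1\}\times[J]$, and take $U,h,\ell$ from Lemma 2.

Create one point for each $(\epsilon,a,j,l)\in\{\pm1\}\times[\nu]\times[h]\times[\ell]$. Its components are:

- $x(a,j,\epsilon U(k,j)_l)$ in factor $(\epsilon,k)$, for each $k\in[J]$;
- $x(a,j,0)$ in factor $(-\epsilon,k)$, for each $k\in[J]$;
- $o$ in every curved factor outside the group, and $0$ in $\mathbb E^m$.

Let labels $y(\epsilon,a,j,l)$ be given. For each $(\epsilon,a)$, Lemma 2 provides a permutation $\pi_{\epsilon,a}$ such that

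$$U(\pi_{\epsilon,a}^{-1}(j),j)_l=y(\epsilon,a,j,l)\quad\text{for all }j,l.$$

Give factor $(\epsilon,k)$ the parameter $\epsilon w(t)$, where $t_a=\pi_{\epsilon,a}(k)$ for $a\le\nu$ and any other entries of $t$ equal $1$. Up to the selector errors, the group contributes to the score of point $(\epsilon,a,j,l)$ the amount

$$
\sum_{\epsilon'=\pm1}\epsilon'\sum_{k=1}^Jg\big(j,\pi_{\epsilon',a}(k)\big)+\delta\,U(\pi_{\epsilon,a}^{-1}(j),j)_l=\delta\,y(\epsilon,a,j,l).
$$

The double sum vanishes because both inner sums equal $\sum_{t\le J}g(j,t)$.

*Several groups.* Run this construction on disjoint groups simultaneously. Take $b=0$, any unit vector $w_0$, and any parameter $w(t)$ in the unused factors. A factor outside a point's group sees only $o$. Each factor causes an error of at most $\delta/(2d)$, so the union of the point sets is shattered with margin $\delta/2\ge2^{-B}$. All components have norm at most $d^9\le2^B$.

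Consequently, a class of $K'$ factors of one sign, each with at least $\nu$ channels, supplies at least

$$\nu K'(\log K'-C\log\log d) \tag{4}$$

points. Here we take $J=\lfloor K'/2\rfloor$. If $J$ is too small for Lemma 2, then (4) is negative.

*Choice of classes.* The spheres form one class, with $\nu=1$. Since $s\log(d/s)\le d$, they supply at least $s\log d-Cd\log\log d$ points.

Put $\zeta=1/\log d$, and sort the hyperbolic factors by the interval $[(1+\zeta)^i,(1+\zeta)^{i+1})$ that contains $n_k$. There are $G=O(\log^2d)$ classes. Consider a class with $K'$ factors, least dimension $\nu$ and total dimension $d'$. Then $(1-\zeta)d'\le\nu K'\le d'$, so (4) is at least $d'\log K'-Cd'\log\log d$. Each factor in the class has $n_k\ge d'/(2K')$, and hence

$$\sum_{k\text{ in the class}}n_k\log\frac d{n_k}\le d'\log K'+d'\log\frac d{d'}+d'.$$

A distribution on $G+1$ atoms has entropy at most $\log(G+1)$. The terms $d'\log(d/d')$ therefore sum to at most $d\log(G+1)=O(d\log\log d)$. Adding over all classes gives $\Lambda-Cd\log\log d$ points. ∎

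**Related work.** Storing logarithmically many bits in each parameter is a known source of superlinear VC dimension (Maass, 1994). The closest result is the $\Omega(d\log d)$ bound of Schmitt (1999) for nonoverlapping threshold and sigmoidal networks. The score (1) is also a nonoverlapping network, but its output weights are fixed, and its inputs and parameters are confined to quadrics. Counting signs of piecewise polynomial networks cell by cell is the method of Bartlett, Maiorov and Meir (1998). The new ingredients here are the matching atlases and selectors of Section 3, which give the leading constant and its dependence on the sign of the curvature.

### 4.3 Products with a Large Euclidean Factor

If $c$ is bounded, then $\Lambda=O(\log d)$, and one might expect the curved factors to add only a few points. In fact they add about $d$ points.

**Theorem 2.** Let $m\ge3$. If $B\ge Cd^3\log d$, then

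$$\operatorname{VC}(\mathcal M)\ge\operatorname{cap}_B(\mathcal M)\ge2m-4.$$

Conversely, for every $B\ge9\log d$,

$$\operatorname{cap}_B(\mathcal M)\le2m+C\big(\sqrt{d\,\omega}+\omega\big),\qquad\omega=c\log(dB).$$

In particular, if the curved factors are fixed and $m\to\infty$, then $\operatorname{cap}_B(\mathcal M)=(2+o(1))d$ whenever $Cd^3\log d\le B\le2^{o(d)}$.

The lower bound uses $2q$ vectors in $\mathbb R^q$ for which every labeling becomes linearly separable once a single run of equal labels is removed. The curved factor then repairs that run. For $r,i\ge1$, define signs $a(r,i)$ by $a(r,1)=1$ and

$$
a(r,i+1)=\begin{cases}a(r,i), & 2r-i-1<0,\\-a(r,i), & 2r-i-1\ge0.\end{cases} \tag{5}
$$

**Lemma 3.** Let $N=2q$ and $y\in\{\pm1\}^N$. There are a possibly empty interval $I\subseteq[N]$ on which $y$ is constant, integers $1=r_1\le\dots\le r_N\le q$ with increments in $\{0,1\}$, and signs $\epsilon_r$, such that $y_i=\epsilon_{r_i}a(r_i,i)$ for all $i\notin I$.

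The proof is in Appendix C.

*Proof of Theorem 2.* **Lower bound.** Let $q=m-2$, $N=2q$, $Q=(10N)^4$ and $\gamma=Q^{-N^2}$.

*The curved components.* We construct points $p_i\in X_1$ for $i\in[N]$, a number $\mu\in\{0,\frac12\}$, and parameters $w^t$ and constants $\beta_t$ for $t\in[N+1]$. They are chosen so that the functions $H_t(i)=\sigma(w^t,p_i)+2\mu i/N+\beta_t$ satisfy

$$
|H_t(i)|\le\gamma/2\quad(i<t),\qquad1/N\le H_t(i)\le Q/4\quad(i\ge t). \tag{6}
$$

It suffices to work in a two-dimensional subspace of $X_1$.

If $X_1$ is spherical, put $p_i=(\cos\frac iN,\sin\frac iN,0)$ for $0\le i\le N$. Take $w^t=-p_{t-1}$, $\mu=\frac12$ and $\beta_t=\frac\pi2-\frac{t-1}N$. Then $H_t(i)=\frac2N\max(i-t+1,0)$, which satisfies (6).

If $X_1$ is hyperbolic, put $A=2/\gamma$ and $\mu=\beta_t=0$, and take

$$p_i=\big(\sqrt{1+A^{2i}},\ A^i,\ 0\big),\qquad w^t=\big(0,\ A^{-t},\ \sqrt{1-A^{-2t}}\big).$$

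Then $H_t(i)=\operatorname{asinh}(A^{i-t})$. For $i<t$ this lies in $(0,1/A]$. For $i\ge t$ it lies between $\operatorname{asinh}1>\frac12$ and $1+N\ln A\le Q/4$.

In each remaining curved factor, use one common point and a hyperplane through it. These factors contribute $0$.

*The Euclidean components.* Define $z_i\in\mathbb R^q$ by $z_{i,r}=a(r,i)Q^{2ri}$. The Euclidean component of the $i$th point is $(z_i,\ 2i/N,\ 0)\in\mathbb R^m$.

Given labels $y$, apply Lemma 3. Write $I=[t,e]$, with $t=N+1$ and $e=N$ if $I$ is empty. For $r<r_N$, let $l_r$ be the last $i$ with $r_i=r$. Put $b_1=0$ and $b_{r+1}=b_r+2l_r+1$. Define $v\in\mathbb R^q$ by $v_r=\epsilon_rQ^{-b_r}$ for $r\le r_N$, and $v_r=0$ otherwise.

For $r\le r_N$, the $r$th term of $\langle v,z_i\rangle$ has magnitude $Q^{\phi_r(i)}$, where $\phi_r(i)=2ri-b_r$. The difference

$$\phi_{r+1}(i)-\phi_r(i)=2(i-l_r)-1$$

is at least $1$ for $r<r_i$ and at most $-1$ for $r\ge r_i$. So the maximum $\phi(i)=\max_r\phi_r(i)$ is attained at $r_i$, and the other terms total at most $\frac2{Q-1}Q^{\phi(i)}$. Thus $\langle v,z_i\rangle$ has sign $\epsilon_{r_i}a(r_i,i)$, and its magnitude is between $\frac12Q^{\phi(i)}$ and $\frac32Q^{\phi(i)}$.

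The slopes of the $\phi_r$ lie in $[2,N]$, so $2\le\phi(i+1)-\phi(i)\le N$. Put $\kappa=Q^{-\phi(e)-1}$ and $u_i=\kappa\langle v,z_i\rangle$. Then $u_i$ has sign $y_i$ outside $I$, and

$$
|u_i|\ge\gamma\quad(i\in[N]),\qquad|u_i|\le\frac3{2Q}\quad(i\le e),\qquad|u_i|\ge\frac Q2\quad(i>e). \tag{7}
$$

*The classifier.* Let $\tau$ be the common label on $I$, or $1$ if $I$ is empty. Since $\phi(e)\ge2$ and $\|v\|\le2$, we have $\kappa\|v\|<\frac12$. We may therefore take

$$w_0=\Big(\kappa v,\ \tau\mu,\ \sqrt{1-\kappa^2\|v\|^2-\mu^2}\Big),\qquad w_1=\tau w^t,\qquad b=\tau\beta_t.$$

The score of the $i$th point is $u_i+\tau H_t(i)$. By (6) and (7), the first term dominates for $i<t$ and for $i>e$, while the second dominates on $I$. Every point is classified correctly with margin at least $\gamma/2$. Both $1/\gamma$ and the norms of the points are $2^{O(N^3\log N)}$, which proves the lower bound.

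**Upper bound.** Let $N>2D$ points satisfy Definition 1. Hoeffding's inequality gives

$$\sum_{j\le D}\binom Nj\le2^N\exp\Big(-\frac{(N-2D)^2}{2N}\Big).$$

By (3), it follows that $(N-2D)^2\le CNc\log(NB)$. Theorem 1 gives $N=O(dB)$, so the right side is at most $CN\omega$. Solving this quadratic inequality yields $N-2D=O(\sqrt{d\omega}+\omega)$. Finally, $2D=2m+O(c)$. ∎

**Related work.** Sign matrices with widely separated magnitudes realize Lawrence oriented matroids, which Ramírez Alfonsín (2001) applied to McMullen's problem. The pattern (5) is adapted from the diagonal chessboards of García-Colín and Larman (2015), as is the fact that paths on opposite sides of the diagonal move in opposite ways. They used these to construct about $2q$ points in $\mathbb R^q$ that become separable, for every labeling, after two deletions. Lemma 3 deletes one constant run instead, because that is what a single signed distance can repair. The constant $2$ is the threshold found by Cover (1965) for realizing *most* labelings by hyperplanes. One curved plane turns "most" into "all".

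### 4.4 Signature Selection

Tabaghi et al. (2021) select a signature by greedily adding two-dimensional factors. Theorem 1 gives the capacity of every space that such a search can reach. If it picks $k_{\mathbb E}$ Euclidean, $k_{\mathbb S}$ spherical and $k_{\mathbb H}$ hyperbolic planes, then at polynomial margins

$$\operatorname{cap}_B(\mathcal M)=(k_{\mathbb S}+2k_{\mathbb H})\log d+O(d\log\log d).$$

Among all signatures, the largest capacity at such margins is $(1+o(1))\,d\log d$. It is attained exactly when all but $o(d)$ of the dimensions lie in hyperbolic factors of dimension $d^{o(1)}$.

The ratio between the two signs of curvature is unbounded. For $n=K=\sqrt d$, the space $(\mathbb H^n)^K$ has capacity $(\frac12+o(1))\,d\log d$, whereas $(\mathbb S^n)^K$ has capacity $O(d\log\log d)$.

**Remark.** We do not prove matching upper bounds at unlimited precision. Tabaghi et al. (2021, Section 4.1) state an $O(d\log d)$ bound on the VC dimension itself. Their argument counts the vectors of signs produced by the individual factors, and these signs do not determine the sign of (1), so we have not used that bound. Whether the dependence on $B$ can be removed from Theorems 1 and 2 remains open.

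## Appendix A. Proof of Lemma 1

Write $F(v,\theta)=Av+P(\theta)$, and choose one preimage for each open orthant that $F$ meets. Adding a small constant vector to $P$ keeps their images in the same orthants. By Sard's theorem, we can choose this vector so that $0$ is a regular value of $F_I=(F_i)_{i\in I}$ for every nonempty $I\subseteq[N]$. In particular, $Z_I=F_I^{-1}(0)$ is empty when $|I|>p+q$.

Under this regularity condition, the complement of $\bigcup_iZ_{\{i\}}$ has at most $\sum_{I\subseteq[N]}b_0(Z_I)$ components (Warren, 1968; Anthony and Bartlett, 1999, Chapter 7). Here $b_0$ counts connected components and $Z_\emptyset=\mathbb R^{p+q}$. The chosen preimages lie in distinct components.

The set $Z_I$ is homeomorphic to $V_I\times\ker A_I$, where $V_I=\{\theta:P_I(\theta)\in\operatorname{im}A_I\}$. The set $V_I\subseteq\mathbb R^p$ is defined by equations of degree at most $\Delta$. Hence $b_0(V_I)\le\Delta(2\Delta-1)^{p-1}\le(2\Delta)^p$ (Milnor, 1964). Summing over $|I|\le p+q$ proves the lemma. ∎

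## Appendix B. Proof of Lemma 2

Put $\ell=\lfloor\log(J/\log^2J)\rfloor$, $Q=2^\ell$ and $h=J-\lceil4Q\ln J\rceil$. Then $h=J-O(J/\log J)$, so $h\ell$ is as large as claimed. Choose the entries of $U$ independently and uniformly.

Given $y_1,\dots,y_h$, join column $j$ to row $k$ when $U(k,j)=y_j$. A matching that covers all columns extends to the required permutation. If there is no such matching, Hall's theorem gives $r\in[h]$ columns whose neighbors lie in some set of $r-1$ rows.

There are at most $J^rQ^rJ^{r-1}\le J^{3r}$ choices of these columns, their labels and the rows. For each choice, the probability that none of the other rows is joined to any of the columns is

$$(1-1/Q)^{r(J-r+1)}\le e^{-r(J-h)/Q}\le J^{-4r}.$$

Since $\sum_{r\ge1}J^{-r}<1$, some table works for all labels. ∎

## Appendix C. Proof of Lemma 3

Build a sequence greedily. Start with $r_1=1$ and $\epsilon_1=y_1$. Keep $r_{i+1}=r_i$ if $\epsilon_{r_i}a(r_i,i+1)=y_{i+1}$. Otherwise put $r_{i+1}=r_i+1$, and choose the sign of the new row to match $y_{i+1}$.

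Let $W_i=2r_i-i-1$ and $\xi_i=y_iy_{i+1}$. Then $W_1=0$, and (5) gives

$$
W_{i+1}-W_i=\begin{cases}\xi_i, & W_i\ge0,\\-\xi_i, & W_i<0.\end{cases} \tag{8}
$$

Any sequence with $W_N\le0$ has $2r_N\le2q+1$, and so $r_N\le q$. If the greedy sequence has this property, take $I=\emptyset$.

Otherwise, let $i_0$ be the last zero of $W$. Then $W_i>0$ for all $i>i_0$, and $\xi_{i_0}=1$. Let $e>i_0$ be maximal such that $y$ is constant on $[i_0,e]$, and put $I=[i_0+1,e]$.

Define a new sequence $r'$ that agrees with $r$ up to $i_0$ and stays in row $r_{i_0}$ throughout $I$. Keep the signs of the rows up to $r_{i_0}$, and put $W'_i=2r'_i-i-1$. If $e=N$, then $W'_N<0$ and we are done.

If $e<N$, then $\xi_e=-1$, so $W_{e+1}=e-i_0-1$. Put $r'_{e+1}=r_{i_0}+1$, choose the sign of this row to match $y_{e+1}$, and continue greedily. We have

$$W'_{e+1}=2-(e+1-i_0)=-W_{e+1}<0.$$

From this index on, both walks obey (8) and $W$ stays positive. By induction, $W'_i=-W_i$ for all $i>e$. Thus $W'_N<0$, and $r'$ is the required sequence. ∎

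## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. *Proceedings of the AMS*, 133, 2005.

G. Bhusal, D. Do, E. Merkurjev, K. Miller and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

N. García-Colín and D. G. Larman. Projective equivalences of $k$-neighbourly polytopes. *Graphs and Combinatorics*, 31, 2015. arXiv:1303.3675.

A. Gu, F. Sala, B. Gunel and C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.

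W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6, 1994.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS*, 15, 1964.

J. L. Ramírez Alfonsín. Lawrence oriented matroids and a problem of McMullen on projective equivalences of polytopes. *European Journal of Combinatorics*, 22, 2001.

M. Schmitt. On the sample complexity for nonoverlapping neural networks. *Machine Learning*, 37, 1999.

P. Tabaghi, C. Pan, E. Chien, J. Peng and O. Milenković. Linear classifiers in product space forms. arXiv:2102.10204, 2021.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.
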